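# Threshold saturation forces a concave growth rate for regular LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling regular low-density parity-check (LDPC) codes into a chain raises their belief propagation (BP) threshold to the maximum-a-posteriori (MAP) threshold of the underlying ensemble. Hassani, Macris and Mori observed that it also drives the growth rate of the weight distribution to its concave hull. We ask whether the first effect can be had without concavity, and show that it cannot. Let $3\le l<r$, and take any sequence of bounded-degree Tanner graphs that are $(l,r)$-regular outside a vanishing fraction of nodes. Nothing is assumed about girth, geometry or randomness. Suppose that BP on the erasure channel reaches the MAP threshold of the $(l,r)$ ensemble. Then the graphs are locally tree-like and can be laid out as arbitrarily long chains. For weights up to one half, every limiting growth rate of the codes is concave. It lies above the concave hull of the ensemble growth rate, and exceeds it by at most $\ln 2$ times the gap between the Shannon and MAP thresholds. In particular, linear minimum distance or expansion keeps the BP erasure threshold of such codes strictly below that MAP threshold.

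## I. Introduction

LDPC convolutional codes [1] decode far better under BP than the block codes from which they are built [2]. On the binary erasure channel (BEC), the threshold of a long chain with a wide coupling window tends to the MAP threshold of the underlying ensemble [3]. This is called threshold saturation. Hassani, Macris and Mori [4] found a parallel effect in the weight distribution. Their computations indicate that the growth rate of the chain approaches the concave hull of the uncoupled curve, so that the gap at small weights closes. Accordingly, the computed relative minimum distance of a chain decays with its length [5]. Other geometries have since been studied, including connected chains [6] and multidimensional couplings [7].

In [4] saturation and concavity appear as two analogous properties of one construction. Here we ask whether one *implies* the other. Could some other arrangement of the edges, perhaps an expander, saturate the threshold and keep the gap in the spectrum? For regular codes on the BEC the answer is no. We start from the decoding performance alone and deduce that the Tanner graph has a chain layout (Theorem 1). We then show that, for weights up to one half, every limiting growth rate is concave and lies in a thin strip above the hull (Theorem 2). Both statements concern individual codes rather than ensemble averages.

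To our knowledge no converse of this kind was known. The converse in [8] bounds the threshold of a given coupled ensemble. The conflict between threshold and distance in [9] concerns random irregular ensembles and is caused by variable nodes of degree two. The closest results on the spectrum are Macris's use of correlation inequalities [10] and Samorodnitsky's bound on the weight enumerator in terms of erasure performance [11], [12]. We use both. They also apply to uncoupled random codes, so they cannot by themselves yield concavity. The new step is the deduction of the geometry from the success of BP.

That step uses the matching formula of Bordenave, Lelarge and Salez [13], and a sprinkling argument modelled on that of Alon, Benjamini and Stacey [14]. It also compares a graph with its covers, in the spirit of Ruozzi [15] and Csikvári [16]. The physical picture behind it is described in Section II-D.

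## II. Models and Results

### A. Notations and preliminaries

Fix $3\le l<r$. A Tanner graph $T$ is a simple bipartite graph with a set $V$ of $n$ variable nodes. Its binary code is $C$, and $C(E)$ is the subcode supported in $E\subset V$. As in [4], we measure the weight of a word by $\omega(c)=1-2|c|/n$. Thus $\omega=1$ is the zero word, and $\omega\in[0,1]$ covers the weights up to $n/2$.

Let $A_n(\omega,\kappa)$ count the codewords with $|\omega(c)-\omega|\le\kappa$. A sequence of codes has *growth rate* $\Gamma$ if, for every $\omega\in[0,1]$, the lower and upper limits of $\frac1n\ln A_n(\omega,\kappa)$ both tend to $\Gamma(\omega)$ as $\kappa\downarrow0$.

*The ensemble growth rate.* Let $H(\omega)$ be the entropy, in nats, of a $\pm1$ variable of mean $\omega$. Let $d(\omega\|z)$ be the relative entropy between two such variables. For $z\in[0,1)$ put
$$\omega(z)=\frac{z+z^{r-1}}{1+z^r},\qquad h(z)=\tanh^{-1}z-(l-1)\tanh^{-1}z^{r-1}.$$
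The function $\omega(z)$ increases from $0$ to $1$. The combinatorial growth rate of the $(l,r)$ ensemble [17], [4] can be written, at $\omega=\omega(z)$, as
$$G(\omega)=H(\omega)+\frac lr\ln\frac{1+z^r}{2}+l\,d(\omega\|z).\tag{1}$$
It satisfies $G(0)=(1-\frac lr)\ln2$, $G(1)=0$ and $G'(\omega)=-h(z)$.

The derivative $h'(z)$ has the sign of $\sum_{i=0}^{r-2}z^{2i-r+2}-(l-1)(r-1)$, and the sum decreases from $\infty$ to $r-1$. So $h$ increases up to a point $z_{\rm it}$ and decreases afterwards. Put $\omega_{\rm it}=\omega(z_{\rm it})$. Then $G$ is concave and decreasing on $[0,\omega_{\rm it}]$, and convex on $[\omega_{\rm it},1]$. Its concave hull on $[0,1]$, denoted $\widehat G$, is therefore nonincreasing.

*The erasure thresholds.* Put $y(x)=1-(1-x)^{r-1}$, $Q(x)=\mathbb P[\mathrm{Bin}(r,x)\ge2]$ and
$$U_\epsilon(x)=\frac lrQ(x)-\epsilon\,y(x)^l .$$
Let $\epsilon_*$ be the largest $\epsilon$ for which $U_\epsilon\ge0$ on $[0,1]$. This is the MAP threshold of the $(l,r)$ ensemble [18], and $\epsilon_*\le l/r$.

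With $\psi(x)=x/y(x)^{l-1}$ we have $U_\epsilon'=l\,y'y^{l-1}(\psi-\epsilon)$. Since $xy'/y$ decreases strictly from $1$ to $0$, the function $\psi$ decreases from $\infty$ to a minimum $\epsilon_{\rm BP}$ and then increases to $\psi(1)=1$. For $\epsilon>\epsilon_{\rm BP}$ let $x(\epsilon)$ be the larger root of $\psi(x)=\epsilon$, and set $\theta(\epsilon)=y(x(\epsilon))^l$.

As $Q/y^l\to\infty$ at $0$, the function $U_{\epsilon_*}$ has a zero in $(0,1]$. Every such zero is a local minimum. The shape of $\psi$ then shows that $\epsilon_*>\epsilon_{\rm BP}$ and that $x_*=x(\epsilon_*)$ is the only such zero. Write $\theta_*=\theta(\epsilon_*)$. Differentiating $U_\epsilon(x(\epsilon))$ in $\epsilon$ gives
$$-U_\epsilon(x(\epsilon))=\int_{\epsilon_*}^{\epsilon}\theta,\qquad \int_{\epsilon_*}^1\theta=1-\frac lr .\tag{2}$$

### B. The saturating sequences

We consider sequences $(T_n)$, where $n$ runs through any infinite set of lengths.

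- The sequence is *almost regular* if all degrees are at most a constant $\Delta$, all but $o(n)$ variables have degree $l$, and all but $o(n)$ checks have degree $r$.
- It is *tree-like* if, for each fixed radius, the ball around all but $o(n)$ nodes is that of the $(l,r)$-regular tree.
- It is *saturating* if it is almost regular and, for every $\epsilon<\epsilon_*$, the expected fraction of bits left erased by BP on the BEC$(\epsilon)$ tends to $0$. The number of iterations is not limited.

Saturating sequences exist. By [3], one may take typical members of the $(l,r,w,L)$ ensemble with $w\to\infty$, $L/w\to\infty$ and sufficiently large sections. The $o(n)$ exceptional nodes leave room for any bounded-degree termination of vanishing relative size.

### C. Main result: concavity of the growth rate for saturating sequences

Given a partition, or colouring, of a set of variables, call a check *mixed* if it has neighbours in two different classes.

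**Theorem 1.** *Let $3\le l<r$ and let $(T_n)$ be saturating.*

*(a) The sequence is tree-like.*

*(b) There are $\delta_n\to0$ and partitions of the variables into classes of size at most $\delta_nn$, with at most $\delta_nn$ mixed checks.*

*(c) For every fixed $L$, the nodes can be given positions in $\{1,\dots,L\}$ so that each position holds $n/L+o(n)$ variables and each edge joins equal or adjacent positions.*

**Theorem 2.** *Let $3\le l<r$ and let $(T_n)$ be saturating. Every subsequence has a further subsequence that has a growth rate. Every such growth rate $\Gamma$ is concave on $[0,1]$ and satisfies*
$$\widehat G(\omega)\le\Gamma(\omega)\le\widehat G(\omega)+\Big(\frac lr-\epsilon_*\Big)\ln2,\qquad \omega\in[0,1].\tag{3}$$

Table I gives the width of the strip for the three ensembles tabulated in [4]. For comparison, all three have $G(0)\approx0.3466$.

| | $(3,6)$ | $(4,8)$ | $(5,10)$ |
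|---|---|---|---|
| $\epsilon_*$ | 0.48815 | 0.49774 | 0.49949 |
| width, rounded up | 0.0083 | 0.0016 | 0.0004 |

*Table I. MAP thresholds and the width of the strip in (3).*

Since $\widehat G(\omega)\ge(1-\omega)G(0)$, a saturating sequence has exponentially many codewords near every weight $\rho n$ with $0<\rho\le\frac12$. The theorems also have a uniform version. Define the *bisection width* as the least number of mixed checks over all splits of $V$ into two halves.

**Corollary 3.** *For $3\le l<r$ and $\delta>0$ there are $\gamma>0$ and $n_0$ with the following property. Let $T$ have $n\ge n_0$ variables, degrees at most $r$, and at most $\gamma n$ nodes whose degree differs from the regular one. If the minimum distance or the bisection width is at least $\delta n$, then BP on the BEC$(\epsilon_*-\gamma)$ leaves at least $\gamma n$ bits erased on average.*

*Proof.* Otherwise, counterexamples with $\gamma\to0$ and $n\to\infty$ form a saturating sequence, because the residual set of BP increases with the erased set. Its bisection width is $o(n)$ by Theorem 1(b), and its minimum distance is $o(n)$ by Theorem 2. ∎

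It is essential that the decoder is BP. Random $(l,r)$ codes reach $\epsilon_*$ under MAP decoding and have linear minimum distance [17], [18].

We do not prove that $\Gamma=\widehat G$ for every saturating sequence, and we give no rate for $\gamma$ as a function of $\delta$. Weights above one half and other channels are not treated.

### D. Analogies with phase coexistence

The following picture is not needed for the proofs, but it explains them. Assign to a set of erased variables the energy "number of adjacent checks minus number of variables". BP on the BEC is a zero-temperature dynamics for this energy, since no step increases it.

At $\epsilon_*$ there are two phases of equal energy: the empty set, and the residual set at which density evolution stops. A saturating decoder travels from the second to the first with only $o(n)$ energy to spend. All intermediate states are therefore nearly ground states. If an interface between the phases costs energy in proportion to its size, these states must have small interfaces, and the graph must have sparse cuts.

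Sparse cuts in turn let codewords separate into regions of different weight at negligible cost. This is the mechanism that produces the hull in the Curie–Weiss chain discussed in [4]. A related description of coexisting phases, for the Potts model on tree-like graphs, is due to Basak, Dembo and Sly [19].

## III. Analysis of the Tanner graph

### A. Peeling and matchings

Let $E_\epsilon\subset V$ contain each variable independently with probability $\epsilon$. Put $K_0(E)=E$. Obtain $K_{t+1}(E)$ by removing every variable that is the only neighbour in $K_t(E)$ of some check. These sets are increasing in $E$. As $t$ grows they decrease to the largest stopping set $K_\infty(E)$ in $E$, which is the residual set of BP.

Let $N(A)$ be the set of checks adjacent to $A\subset V$, and define
$$f(A)=|N(A)|-|A|,\qquad D(E)=\max_{A\subset E}\,(-f(A)).$$
By the defect form of Hall's theorem, $D(E)$ is the number of variables of $E$ missed by a maximum matching of $E$ into the checks. Since $f$ is submodular, $D$ is supermodular.

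Let $\iota(E)$ be the least number of variables whose removal from $E$ leaves no nonempty stopping set. A set with no nonempty stopping set supports no nonzero codeword, and peeling matches it into the checks. Hence $D(E)\le\iota(E)$ and $\dim C(E)\le\iota(E)$.

Couple $E_\epsilon\subset E_{\epsilon_*}$ for $\epsilon<\epsilon_*$. Then $\iota(E_{\epsilon_*})\le|E_{\epsilon_*}\setminus E_\epsilon|+|K_\infty(E_\epsilon)|$. A saturating sequence therefore satisfies
$$\mathbb E\,\iota(E_{\epsilon_*})=o(n).\tag{4}$$
Apart from almost regularity, this is all that we use. The theorems thus remain true if BP is also given $o(n)$ bits chosen after the erasures have been seen.

On the infinite regular tree, call the directed edge $v\to a$ *open* if, once the check $a$ is deleted, $v$ lies in a stopping set contained in $E_\epsilon$. This depends only on the branch behind $v$. For $\epsilon>\epsilon_{\rm BP}$ it has probability $x(\epsilon)$, by density evolution. The set $K_\infty$ is described by two rules.

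- A variable lies in $K_\infty$ exactly when it is erased and each of its checks receives an open edge from another variable.
- A check lies in $N(K_\infty)$ exactly when it receives at least two open edges. Its neighbours in $K_\infty$ are then the origins of these edges.

In particular, the polynomials $\theta_t(\epsilon)=\mathbb P[v\in K_t(E_\epsilon\cup\{v\})]$, computed on the tree, decrease to $\theta(\epsilon)$.

For an almost regular tree-like sequence, fix $t_n\to\infty$ so slowly that all but $o(n)$ balls of radius $3t_n$ are regular trees.

**Lemma 4.** *For such a sequence let $\epsilon\in(\epsilon_{\rm BP},1)$ and $K=K_{t_n}(E_\epsilon)$. In probability, $f(K)/n\to U_\epsilon(x(\epsilon))$, and the graph on $K\cup N(K)$ converges locally to a unimodular bipartite Galton–Watson tree. Its variable degree is $l$, and its check degree is $\mathrm{Bin}(r,x(\epsilon))$ conditioned to be at least $2$.*

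*Proof.* On the tree, disjoint branches are independent. The two rules therefore give the stated Galton–Watson law for the components of $K_\infty$. They also give the densities $\epsilon\theta(\epsilon)$ of $K_\infty$ among variables and $Q(x(\epsilon))$ of $N(K_\infty)$ among checks.

For fixed $t$, the local statistics of $K_t(E_\epsilon)$ in $T_n$ concentrate around their tree values, because the dependence has bounded range. Moreover $\mathbb E|K_t(E_\epsilon)\setminus K|\le n(\theta_t(\epsilon)-\theta(\epsilon))+o(n)$. Let $n\to\infty$ and then $t\to\infty$. ∎

### B. Short cycles

Seen from a cover of large girth, a short cycle makes two nearby erasures perfectly correlated. We show that this correlation is incompatible with (4).

*Proof of Theorem 1(a).* Suppose that the sequence is not tree-like. Then, along a subsequence, a positive fraction of the variables lie on cycles of some fixed length $2j$.

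Every finite graph has finite covers of arbitrarily large girth. Take a cover $T'$ of $T_n$ of girth greater than $n$, with $n'$ variables. These covers are almost regular and tree-like. Each $2j$-cycle lifts to paths of length $2j$ whose two ends lie in the same fibre. As degrees are bounded, we can choose a family $\Pi$ of at least $\beta n'$ disjoint pairs $(v,v')$ of such ends, with $\beta>0$ constant.

*Tie* each pair of $\Pi$ independently with probability $\eta$. Then erase each tied pair, as a unit, and each remaining variable independently with probability $\epsilon$. Call the erased set $E$, and put $\phi(\eta,\epsilon)=\mathbb E D(E)/n'$. Define
$$I_v(E)=D(E\cup\{v\})-D(E\setminus\{v\}),\qquad J_v(E)=\mathbf 1[v\in K_t(E\cup\{v\})].$$
Let $\bar I$ and $\bar J$ be their expectations averaged over $v$. A minimal maximizer of $-f$ is a stopping set. If $I_v=1$, every maximizer in $E\cup\{v\}$ contains $v$. Hence $0\le I_v\le J_v\le1$ for every $t$.

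Comparing a tied pair with an untied one gives
$$\partial_\eta\phi=\frac{\epsilon(1-\epsilon)}{n'}\sum_{(v,v')\in\Pi}\mathbb E\big[I_v(E\cup\{v'\})-I_v(E\setminus\{v'\})\big],\tag{5}$$
which is nonnegative by supermodularity. The same comparison shows that merging any two independently erased blocks can only increase $\mathbb ED$. Merge until the blocks are the fibres. Since matchings of $T_n$ lift to $T'$, we obtain from (4) that, uniformly in $\eta$,
$$\phi(\eta,\epsilon_*)\le\tfrac1n\,\mathbb E D_{T_n}(E_{\epsilon_*})=o(1).\tag{6}$$
Differentiating block by block in $\epsilon$ also gives $|\partial_\epsilon\phi-\bar I|\le\eta$.

Next consider a path of length $2j$ from $v$ to $v'$ in the tree, with independent erasures at rate $\epsilon_*$. The following event has a probability $p>0$:

- the interior variables of the path are erased;
- the off-path neighbours of the checks on the path are not erased;
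- every other check adjacent to a path variable receives an open edge from a variable off the path.

On this event, if $v$ and $v'$ are both erased, then $v$ lies in a stopping set. If $v'$ is not erased, then $v$ is removed within $j$ rounds. So $J_v(E\cup\{v'\})-J_v(E\setminus\{v'\})=1$ for every $t\ge j$. Put $p'=\epsilon_*(1-\epsilon_*)p/2$, which does not depend on $t$.

Fix $\gamma>0$ and choose $t\ge j$ with $\theta_t(\epsilon_*)<\theta_*+\gamma$. The probability that a tied pair meets a given ball of radius $2t$ is $O_t(\eta)$. So there is $s\in(0,\gamma)$ such that, on the square $\Sigma=[0,s]\times[\epsilon_*,\epsilon_*+s]$ and for large $n$, we have $\bar J\le\theta_*+\gamma$ and
$$\epsilon(1-\epsilon)\,\mathbb E\big[J_v(E\cup\{v'\})-J_v(E\setminus\{v'\})\big]\ge p'\tag{7}$$
for all but $o(n')$ pairs.

Lemma 4, applied to $T'$, and (2) bound $\phi(0,\epsilon)$ from below. Equation (6) and $\partial_\epsilon\phi\le\bar J+\gamma$ bound $\phi$ from above. On $\Sigma$ this gives
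$$(\epsilon-\epsilon_*)\theta_*-o(1)\le\phi(0,\epsilon)\le\phi(\eta,\epsilon)\le(\epsilon-\epsilon_*)(\theta_*+2\gamma)+o(1).$$
The errors are uniform because $\phi$ is Lipschitz in $\epsilon$. Writing $\langle\cdot\rangle$ for the average over $\Sigma$, we deduce $\langle\partial_\epsilon\phi\rangle\ge\theta_*-o(1)$, and hence
$$\langle\partial_\eta\phi\rangle\le2\gamma+o(1),\qquad\langle\bar J-\bar I\rangle\le2\gamma+o(1).\tag{8}$$

Now replace $I_v$ by $J_v$ in (5). This increases the bracket by at most $(J_v-I_v)(E\cup\{v'\})$. Neither function depends on the state of $v$, and $v'$ is erased with probability $\epsilon$ independently of all variables outside its pair. Therefore
$$\epsilon\,\mathbb E(J_v-I_v)(E\cup\{v'\})\le\mathbb E(J_v-I_v)(E).$$
With (7) we get $\partial_\eta\phi\ge\beta p'-(\bar J-\bar I)-o(1)$ on $\Sigma$. By (8), $\beta p'\le4\gamma$. Since $\gamma$ was arbitrary, this is a contradiction. ∎

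### C. Cutting the residual graph

From now on $(T_n)$ is saturating, hence tree-like, and $K=K_{t_n}(E_{\epsilon_*})$. For $A\subset K$, let $\partial(A)$ be the number of edges between $N(A)$ and $K\setminus A$.

We need the following result [13, Theorem 3]. Suppose that finite bipartite graphs converge locally to the unimodular Galton–Watson tree whose variable and check degrees have generating functions $g$ and $q$, with finite means. Then the fraction of variables missed by a maximum matching tends to $\max_{u\in[0,1]}F(u)$, where
$$F(u)=g\Big(1-\frac{q'(1-u)}{q'(1)}\Big)-\frac{g'(1)}{q'(1)}\big(1-q(1-u)-uq'(1-u)\big).\tag{9}$$
By passing to almost surely convergent subsequences, the same holds with convergence in probability.

**Lemma 5.** *For every $\alpha>0$ there is $\alpha'>0$ such that, with probability tending to one, every $A\subset K$ with $f(A)\le\alpha'n$ has $\partial(A)\le\alpha n$.*

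*Proof.* Let $0<\eta<1/\Delta$. In the graph on $K\cup N(K)$, delete each node independently with probability $\eta$ times its degree in that graph. Let $D_\eta$ be the number of surviving variables missed by a maximum matching of the surviving graph. Testing with the survivors of $A$ gives, simultaneously for all $A\subset K$,
$$\mathbb E[D_\eta\mid K]\ge\sum_{v\in A}(1-\eta\deg v)-\sum_{a\in N(A)}(1-\eta\deg a)=\eta\,\partial(A)-f(A).\tag{10}$$

Let $(p_k)$ be the check degree law of Lemma 4. Its mean is $rx_*y(x_*)/Q(x_*)$, which equals $l$ because $U_{\epsilon_*}(x_*)=0$ and $\psi(x_*)=\epsilon_*$. Put $\mu=\sum_kk^2p_k/l$.

The surviving graph again has a Galton–Watson limit. Its variable degree is $\mathrm{Bin}(l,1-\eta\mu)$. Its check degree is $\mathrm{Bin}(k,1-\eta l)$, where $k$ has law $p_k(1-\eta k)/(1-\eta l)$. Both means equal $l(1-\eta\mu)$, so $g'(1)=q'(1)$.

Let $F_\eta$ be the corresponding function (9). It is smooth in $(\eta,u)$. At $\eta=0$,
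$$F_0(u)=\frac{y(ux_*)^l}{y(x_*)^l}-\frac{Q(ux_*)}{Q(x_*)}=-\frac{U_{\epsilon_*}(ux_*)}{\epsilon_*\theta_*}.$$
This vanishes at $u=0$ and $u=1$, and is strictly negative in between.

At these two points the perturbation has no first-order term. Indeed, $F_\eta(0)=g(0)=O(\eta^l)$. Since $p_0=p_1=0$, we have $q(0)=O(\eta^2)$ and $b:=q'(0)/q'(1)=O(\eta)$. Thus
$$F_\eta(1)=g(1-b)-1+b\,g'(1)+q(0)=O(\eta^2).$$
It follows that $F_\eta=F_0+\eta\dot F+O(\eta^2)$ uniformly, where $\dot F$ is continuous and vanishes at both maximizers of $F_0$. Hence $0\le\max F_\eta=o(\eta)$.

Choose $\eta$ with $\max F_\eta\le\alpha\eta/3$. By (9) and bounded convergence, $\mathbb E[D_\eta\mid K]\le2\alpha\eta n/3$ with probability tending to one. Now (10) proves the lemma with $\alpha'=\alpha\eta/3$. ∎

**Lemma 6.** *Fix $k\ge1$ and $\alpha>0$. With probability tending to one, $K$ has a colouring with $k+1$ colours, classes of size at most $2n/k$, and at most $\alpha n$ mixed checks.*

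*Proof.* By (4) and Lemma 4, with probability tending to one, $f(K)=o(n)$ and there is $X\subset K$ of size $o(n)$ such that $K\setminus X$ contains no nonempty stopping set.

Peel $K\setminus X$ one variable at a time. Each step removes one variable and at least one adjacent check, so $f$ does not increase. Every intermediate set $A$ therefore has $f(A)\le f(K)+|X|=o(n)$. By Lemma 5, all of these sets have $\partial(A)\le\alpha n/k$.

Cut the peeling order into $k$ consecutive intervals of nearly equal length. Give each interval its own colour, and give $X$ the last colour. A mixed check contributes to $\partial(A)$, where $A$ is the set remaining at the start of one of the $k$ intervals. So there are at most $\alpha n$ mixed checks. ∎

### D. Cutting the whole graph

Lemma 6 cuts a random subgraph, in a way that depends on the erasures. The classes could still be joined by many paths through unerased variables. Sprinkling rules this out.

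*Proof of Theorem 1(b).* Fix $\delta>0$ and $\epsilon^-\in(\epsilon_{\rm BP},\epsilon_*)$. Write $E_{\epsilon_*}=E^-\cup S$, where $E^-$ and $S$ are independent erasure patterns of rates $\epsilon^-$ and $s=(\epsilon_*-\epsilon^-)/(1-\epsilon^-)$. Put $K^-=K_{t_n}(E^-)\subset K$. Let $B_R(v)$ be the set of variables within distance $R$ of $v$, so that $|B_R(v)|\le\Delta^{R+1}$.

*Choice of constants.* Call $v$ *covered* if $B_{R-2}(v)$ meets $K^-$. In the tree rooted at $v$, each check at a given depth independently receives two open edges from its children with a fixed positive probability. So we can choose an even $R$ such that, for large $n$, the expected number of uncovered variables is at most $\delta n/10$. Fix an integer $k\ge2\Delta^{R+1}/\delta$.

For an even $R'\ge R$, call $v$ *repairable* if
$$B_R(v)\subset K_{t_n}\big(E^-\cup B_{R'}(v)\big).$$
In the tree, the edges directed towards $v$ from variables at depth $R'+2$ are open with probability $x(\epsilon^-)$. Each fully erased layer maps this probability $u$ to $y(u)^{l-1}=u/\psi(u)$. Since $\psi<1$ on $[x(\epsilon^-),1)$, the iterates tend to $1$.

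Thus, with probability tending to one as $R'\to\infty$, all edges directed towards $v$ from variables of $B_R(v)\setminus\{v\}$ are open. In that case $B_R(v)$ lies in a stopping set. Choose $R'$ such that, for large $n$, the expected number of non-repairable variables is at most $\delta n/10$.

The limit tree of Lemma 4 is infinite, so the graph on $K^-\cup N(K^-)$ has $o(n)$ components with probability tending to one. By Markov's inequality, with probability at least $3/4$ this holds and there are at most $\delta n$ uncovered and at most $\delta n$ non-repairable variables. Condition on such an $E^-$.

*A fixed colouring.* Given a colouring of $K^-$, call $v$ *conflicted* if $B_R(v)$ contains two differently coloured variables of $K^-$. Call the colouring *rough* if more than $2\delta n$ variables are conflicted.

For a rough colouring we can select at least $\delta n/\Delta^{2R'+1}$ conflicted repairable variables at mutual distance greater than $2R'$. The events $B_{R'}(v)\subset S$ for these variables are independent, and each has probability at least $s^{\Delta^{R'+1}}$. By Chernoff's bound there is $\beta>0$, independent of the colouring and of $E^-$, such that more than $\beta n$ of them occur with probability at least $1-e^{-\beta n}$.

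When $B_{R'}(v)\subset S$, monotonicity gives $B_R(v)\subset K$. The two differently coloured variables are then joined by a path whose variables all lie in $K$. So every extension of the colouring to $K$ has a mixed check within distance $R$ of $v$. These checks are distinct for distinct selected $v$. Hence, with probability at least $1-e^{-\beta n}$, every extension has more than $\beta n$ mixed checks.

*The union bound.* A colouring of $K^-$ is constant on each component left after its mixed checks are deleted. Let $m=O(n)$ be the number of checks. The number of colourings with $k+1$ colours and at most $\alpha n$ mixed checks is therefore at most
$$\sum_{i\le\alpha n}\binom mi\,(k+1)^{\Delta\alpha n+o(n)}.$$
For small enough $\alpha\in(0,\beta)$ this is at most $e^{\beta n/2}$. Restricting a colouring from $K$ to $K^-$ creates no mixed checks. So, with conditional probability tending to one, no $(k+1)$-colouring of $K$ with at most $\alpha n$ mixed checks has a rough restriction.

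Together with Lemma 6, this gives, for large $n$, a realization with at most $\delta n$ uncovered variables and a colouring of $K^-$ that is not rough and has classes of size at most $2n/k$.

*The partition.* Give each covered $v$ the colour of some variable of $K^-\cap B_{R-2}(v)$. Give all uncovered variables one new colour. By the choice of $k$, every class has size at most $\delta n$.

If a check has two covered neighbours of different colours, then both are conflicted. Every mixed check thus has an uncovered or a conflicted neighbour, so there are at most $3\Delta\delta n$ mixed checks. Letting $\delta\to0$ slowly proves (b). ∎

*Proof of Theorem 1(c).* We use the passage from separators to bandwidth found in [20]. Merge the classes of (b) into $L$ groups of $n/L+o(n)$ variables. Let $M$ be the set of mixed checks, and assign every other check to the group of its neighbours (arbitrarily, if it has none).

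Place $M$ at position $1$. Place any other node $u$, of group $i$, at position $\min\{i,1+\mathrm{dist}(u,M)\}$. Adjacent nodes then differ in position by at most one. Only the $o(n)$ nodes within distance $L$ of $M$ can be placed away from the index of their group. ∎

## IV. Analysis of the growth rate

We now prove Theorem 2. For $h\ge0$ let
$$P_n(h)=\frac1n\ln\sum_{c\in C}e^{hn\omega(c)}.$$
These functions are convex and $1$-Lipschitz, and $h\le P_n(h)\le\ln(2\cosh h)$. So every subsequence has a further subsequence along which $P_n\to P$ locally uniformly. We work along it and define
$$\Gamma(\omega)=\inf_{h\ge0}\,\big(P(h)-h\omega\big).\tag{11}$$
This function is concave and continuous on $[0,1]$, with $0\le\Gamma\le H$. It suffices to show that $\Gamma$ is the growth rate of the subsequence and that it satisfies (3).

We use one standard fact twice. For weights $\xi_v\in[0,1]$ and a set of words $B$, put $W_B=\sum_{c\in B}\prod_v\xi_v^{c_v}$. If $B$ is linear, then every coset satisfies
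$$W_{e+B}=\frac1{|B^\perp|}\sum_{u\in B^\perp}(-1)^{u\cdot e}\prod_v\big(1+(-1)^{u_v}\xi_v\big)\le W_B.\tag{12}$$

### A. Concavity

For each $h\ge0$ we have $\frac1n\ln A_n(\omega,\kappa)\le P_n(h)-h(\omega-\kappa)$. So the upper limit in the definition of the growth rate is at most $\Gamma$. This is true for any code. The matching lower bound uses Theorem 1.

Let $V_1,V_2,\dots$ be the classes of Theorem 1(b), and put $\widetilde C=\bigoplus_iC(V_i)$. This subcode is obtained by splitting each mixed check into at most $\Delta$ checks, so it has codimension $o(n)$ in $C$. Define $\widetilde P_n$ from $\widetilde C$ as $P_n$ was defined from $C$. By (12),
$$\widetilde P_n(h)\ge P_n(h)-o(1)\quad\text{uniformly in }h\ge0.\tag{13}$$

Let $Z$ be the set of coordinates on which $\widetilde C$ vanishes identically. We claim that $|Z|=o(n)$. The function $\lambda(\epsilon)=\frac1n\mathbb E\dim\widetilde C(E_\epsilon)$ satisfies $\lambda(\epsilon_*)=o(1)$ by (4), and $\lambda(1)\ge1-\frac lr-o(1)$ by counting checks.

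The derivative $\lambda'(\epsilon)$ is the average over $v$ of the probability that some word of $\widetilde C(E_\epsilon\cup\{v\})$ is nonzero at $v$. This probability is zero for $v\in Z$. Since supports of codewords are stopping sets, Theorem 1(a) gives $\lambda'(\epsilon)\le(1-|Z|/n)\theta_t(\epsilon)+o(1)$ for each fixed $t$. Hence
$$1-\frac lr\le\Big(1-\frac{|Z|}n\Big)\int_{\epsilon_*}^1\theta_t+o(1).$$
Letting $n\to\infty$ and then $t\to\infty$, the claim follows from (2).

Now fix $\omega\in(0,1)$, and give $c\in\widetilde C$ probability proportional to $e^{hn\omega(c)}$. The mean of $\omega(c)$ is continuous in $h$. It equals $|Z|/n$ at $h=0$ and tends to $1$ as $h\to\infty$. For large $n$ it therefore equals $\omega$ at some $h_n$. The entropy per bit of this measure is $\widetilde P_n(h_n)-h_n\omega\le\ln2$. Since $\widetilde P_n(h)\ge h$, we get $h_n\le\ln2/(1-\omega)$.

The restrictions of $c$ to the classes are independent. So the variance of $\omega(c)$ is at most $\sum_i(|V_i|/n)^2\le\delta_n$. By Chebyshev's inequality, at least half of the mass lies within $\sqrt{2\delta_n}$ of $\omega$. For every fixed $\kappa>0$ it follows that
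$$\frac1n\ln A_n(\omega,\kappa)\ge\widetilde P_n(h_n)-h_n\omega-o(1)\ge\Gamma(\omega)-o(1).$$
The last step uses (13) and the boundedness of $h_n$.

The case $\omega=0$ follows from $A_n(0,\kappa)\ge A_n(\kappa/2,\kappa/2)$ and the continuity of $\Gamma$. The case $\omega=1$ follows from the zero word, since $\Gamma(1)=0$. Thus the concave function (11) is the growth rate.

### B. The lower bound

We follow the method of [10]. By Griffiths' second inequality, deleting parity checks can only decrease the mean of $(-1)^{c_v}$ under the measure proportional to $e^{hn\omega(c)}$, for $h\ge0$. Delete all checks outside a large ball around $v$. For all but $o(n)$ variables the ball is a regular tree, and the mean is computed by iterating
$$z\mapsto\tanh\big(h+(l-1)\tanh^{-1}z^{r-1}\big)$$
from $z=0$. The iterates increase to the smallest fixed point $z_h\in[0,1]$, and the mean at the root tends to $\omega(z_h)$, where $\omega(1)=1$. Hence $\liminf_nP_n'(h)\ge\omega(z_h)$.

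Counting checks gives $P(0)\ge G(0)$. By Fatou's lemma,
$$P(h)\ge P_0(h):=G(0)+\int_0^h\omega(z_{h'})\,dh'.$$
The function $P_0$ is convex, because $z_h$ is nondecreasing in $h$.

Let $z\in[0,z_{\rm it}]$, $h_0=h(z)$ and $\omega_0=\omega(z)$. Then $z_{h_0}=z$, so $\omega_0$ is a subgradient of $P_0$ at $h_0$. Integrating $G'=-h$ by parts gives $P_0(h_0)=G(\omega_0)+h_0\omega_0$. Therefore $P(h)\ge G(\omega_0)+h\omega_0$ for all $h\ge0$.

By (11), $\Gamma\ge G$ on $[0,\omega_{\rm it}]$. On $[\omega_{\rm it},1]$ the difference $\Gamma-G$ is concave and is nonnegative at both ends. So $\Gamma\ge G$ on all of $[0,1]$. Since $\Gamma$ is concave, $\Gamma\ge\widehat G$.

### C. The upper bound

Let $\xi=e^{-2h}$ and $\epsilon=\log_2(1+\xi)$. Samorodnitsky's inequality, in the sharp form of [12], states that
$$\ln\sum_{c\in C}\xi^{|c|}\le\ln2\cdot\mathbb E\dim C(E_\epsilon).\tag{14}$$
We recall a short proof. As a function of one weight $\xi_v$, the enumerator $W_C$ is proportional to $1+\xi_v\rho$, where $\rho\in[0,1]$ by (12). The concave function $(1+\rho)^\epsilon$ agrees with $1+\xi\rho$ at $\rho=0$ and $\rho=1$. Hence $\ln(1+\xi\rho)\le\epsilon\ln(1+\rho)$. So replacing $\xi_v=\xi$ by an independent Bernoulli$(\epsilon)$ weight does not decrease $\mathbb E\ln W_C$. Doing this for every $v$ gives (14).

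By (4), $\mathbb E\dim C(E_\epsilon)\le n\max\{\epsilon-\epsilon_*,0\}+o(n)$. Hence
$$P(h)\le\max\{h,\ \ln(2\cosh h)-\epsilon_*\ln2\}.$$

Let $\widehat P(h)=\max_{\omega\in[0,1]}(G(\omega)+h\omega)$. Formula (1) shows that $G\ge H-\frac lr\ln2$. Taking $\omega=1$ and $\omega=\tanh h$, we obtain
$$\widehat P(h)\ge\max\Big\{h,\ \ln(2\cosh h)-\frac lr\ln2\Big\}.$$
Thus $P\le\widehat P+(\frac lr-\epsilon_*)\ln2$. Since $\widehat G$ is concave, continuous and nonincreasing, $\widehat G(\omega)=\inf_{h\ge0}(\widehat P(h)-h\omega)$. Substituting in (11) gives the upper bound in (3). This completes the proof of Theorem 2. ∎
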